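# A Sharp Computational Threshold for Core Sets in Support Vector Classification

Claude

*Autonomous unpublished manuscript*

We determine how small a core set for support vector classification can be made in polynomial time. Let ζ be the squared ratio of the largest distance between the two classes to the maximum margin, and let
$$\tau=\frac{2(\zeta-1)(1-\epsilon)^2}{\epsilon(2-\epsilon)},$$
which is asymptotic to $(\zeta-1)/\epsilon$ as $\epsilon\to0$. An ε-core set with at most $\tau+2$ points can always be computed in polynomial time. Under the Gap Exponential Time Hypothesis, we prove that no polynomial-time algorithm attains $(1-\delta)\tau$ for any fixed $\delta>0$, even on inputs whose optimal solution has a constant number of support vectors. This constant does not depend on ζ or ε. The lower bound also holds for classifiers formed from arbitrary linear combinations of data points. For core sets, the order $\zeta/\epsilon$ is already optimal under the parameterized hardness of the clique problem. We obtain sharp thresholds for the approximate Carathéodory problem, minimum enclosing balls, and sparse linear regression as well.

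*Key words:* Support vector machines, core sets, Frank-Wolfe algorithm, sparse approximation, hardness of approximation, linear convergence.

*AMS Subject Classification:* 90C20, 90C60, 68Q17.

---

## 1. Introduction

The cost of storing and evaluating a support vector classifier is proportional to the number of training points in its expansion. A basic goal is therefore to find a nearly optimal classifier that uses few points. Core sets formalize this goal: an ε-core set is a subset of the data that determines the maximum margin up to a factor of $1-\epsilon$.

Core sets of size $O(\zeta/\epsilon)$ were constructed by Har-Peled, Roth, and Zimak [15], Clarkson [6], and Gärtner and Jaggi [13]. Kumar and Yıldırım [19] reach this bound for small ε with a first-order method that solves no subproblems. Their method also converges linearly, so its core set has size $O(\rho+\vartheta\log(1/\epsilon))$, where ρ and ϑ depend on the data.

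The bound $O(\zeta/\epsilon)$ is usually called optimal because some inputs have no smaller core set [13]. On those inputs, however, the optimal solution itself has many support vectors. The main reason to seek a sparse classifier is the expectation that one exists, and the known examples say nothing about that situation. Suppose that the optimal solution has only $s$ support vectors. Can an efficient algorithm return a core set whose size depends only on $s$? Can it achieve $f(s,\zeta)\log(1/\epsilon)$, as linear convergence suggests? Can it improve on the worst-case bound at all?

We answer all three questions in the negative. Under the Gap Exponential Time Hypothesis (Gap-ETH), for every $\delta>0$ and every polynomial time bound there is a constant $s$ for which the promise of $s$ support vectors does not allow core sets of size $(1-\delta)\tau$ to be computed (Theorem 3.2). The same $s$ works for every ζ, and for every ε down to an inverse power of the number of points. Since $\tau+2$ points are attainable without any promise, the threshold is exact up to lower-order terms.

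The result covers classifiers with coefficients of either sign. It also rules out any linear convergence guarantee governed by the number of support vectors, for methods that add few points per iteration (Corollary 3.1). Versions under weaker hypotheses are given in Theorems 3.3 and 3.4. Some hypothesis is necessary, since a smallest core set can be found in polynomial time if P = NP.

Earlier lower bounds are of three kinds. The first kind exhibits inputs with no sparse approximate solution [7, 13, 17, 25]. The second kind restricts the algorithm. For example, global linear rates for away-step methods depend on the geometry of the polytope [20], and Garber [12] shows that sparsity of the solution does not by itself remove this dependence for Frank-Wolfe type methods, although strict complementarity does.

The third kind is complexity-theoretic. Finding a sparsest approximate solution of a linear system is NP-hard [26]. It remains hard within almost polynomial factors when the sparsity grows with the input [2, 11], and the theorem of Foster, Karloff, and Thaler [11] is the closest predecessor of our result on regression. Lower bounds for algorithms that must meet the optimal sparsity exactly appear in [14, 29]. For codes and lattices with solutions of bounded size, constant approximation factors are excluded in [3]. To our knowledge, no earlier result shows that the Frank-Wolfe trade-off between sparsity and accuracy is optimal among all efficient algorithms when a solution of constant size exists. Weighted core sets that preserve an entire loss function [1, 28] are a different notion, which we do not consider.

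Our proof has two steps. The first produces a graph that either has a polynomially large clique or has bounded average degree on every subgraph up to polynomial size. We use a randomly sampled graph of partial assignments, following Manurangsi [22] and Chalermsook et al. [4], who exclude large complete bipartite subgraphs. We need to exclude all small dense subgraphs. A conclusion of comparable strength was derived in [24] from an average-case hypothesis on planted cliques.

The second step converts the graph into unit vectors. A large clique yields a constant number of vectors with sum zero. Local sparsity forces every sparse combination to obey almost the same lower bound as a combination of orthonormal vectors. The pigeonhole argument in this step plays the role that locally dense codes play in [10].

Section 2 states the problem, the upper bound, and the hypotheses. Section 3 proves the lower bound and its consequences. Section 4 lists some open questions.

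**Notation:** Superscripts index vectors and subscripts index their components. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|z\|_0$ for the number of nonzero components of $z$. If $\mathcal X$ is a finite set of vectors, then $X$ is the matrix with these columns. The Kronecker product is denoted by ⊗, logarithms are natural, and $[M]=\{1,\dots,M\}$. An event holds *with high probability* if its probability tends to one as the input grows. Inputs are rational, and running times refer to randomized Turing machines.

## 2. Formulations

### 2.1. Core Sets and Support Vectors

Let $\mathcal P=\{p^1,\dots,p^m\}$ and $\mathcal Q=\{q^1,\dots,q^r\}$ be subsets of $\mathbb R^n$ with disjoint convex hulls. Let $N=m+r$, and let $L$ be the encoding length of the data. The maximum margin $\mu^*$ is the optimal value of
$$(\mathbb D)\qquad \min\Big\{\|Pu-Qv\| : \sum_i u_i=\sum_j v_j=1,\ u\ge0,\ v\ge0\Big\},$$
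which can be solved exactly in polynomial time [18]. If $(u^*,v^*)$ is optimal and $w^*=Pu^*-Qv^*$, complementary slackness gives
$$(w^*)^T(p^i-q^j)=(\mu^*)^2\qquad\text{whenever } u_i^*>0 \text{ and } v_j^*>0. \tag{1}$$

The *ratio* of the input is $\zeta=\max_{i,j}\|p^i-q^j\|^2/(\mu^*)^2$. A vector $w\neq0$ is a *$(1-\epsilon)$-approximate solution* if
$$\min_i w^Tp^i-\max_j w^Tq^j\ \ge\ (1-\epsilon)\mu^*\|w\|.$$
A subset of the data that meets both classes is an *ε-core set* if its maximum margin $\mu'$ satisfies $(1-\epsilon)\mu'\le\mu^*$. These are the notions used in [19].

We call the input *$s$-sparse* if $(\mathbb D)$ has an optimal solution with at most $s$ nonzero components. Such an input has an ε-core set of size at most $s$ for every ε.

For $\zeta>1$, the threshold τ is characterized by
$$\frac1{(1-\epsilon)^2}-1=\frac{2(\zeta-1)}{\tau}. \tag{2}$$
We always have $\tau\le(\zeta-1)/\epsilon$. Moreover, $\tau\ge\zeta/(8\epsilon)$ if $\zeta\ge2$ and $\epsilon\le1/2$.

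### 2.2. The Upper Bound

Algorithm 1 is the standard greedy form of Maurey's sampling argument [27]. We include it to identify the constant that our lower bound matches.

> **Algorithm 1.** Computation of an ε-core set with at most $\tau+2$ points.
>
> 1. Solve $(\mathbb D)$ to obtain $u^*$, $v^*$, $w^*$, and τ.
> 2. If $\tau+2\ge N$, output $\mathcal P\cup\mathcal Q$ and stop. Otherwise set $y^0\leftarrow0$.
> 3. For $k=1,\dots,\lfloor\tau/2\rfloor+1$:
>    - $i_k\leftarrow\arg\min_{i:\,u_i^*>0}(y^{k-1})^Tp^i$;
>    - $j_k\leftarrow\arg\max_{j:\,v_j^*>0}(y^{k-1})^Tq^j$;
>    - $y^k\leftarrow y^{k-1}+p^{i_k}-q^{j_k}-w^*$.
> 4. Output all the selected points.

**Proposition 2.1** *Algorithm 1 computes an ε-core set with at most $\tau+2$ points in polynomial time.*

*Proof.* By (1), each increment $y^k-y^{k-1}$ is orthogonal to $w^*$ and has squared norm at most $(\zeta-1)(\mu^*)^2$. Its inner product with $y^{k-1}$ is nonpositive, because $w^*$ is an average of the differences over which Step 3 minimizes. Hence $\|y^k\|^2\le k(\zeta-1)(\mu^*)^2$.

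The average of the first $k$ selected differences is $w^*+y^k/k$. Its squared norm is at most $(\mu^*)^2(1+(\zeta-1)/k)$. By (2), this is at most $(\mu^*)^2/(1-\epsilon)^2$ once $k\ge\tau/2$. □

### 2.3. Complexity Hypotheses

Consider a 3CNF formula with ν variables, and hence $2\nu$ literals. A set of literals is *forbidden* if it is a complementary pair or consists of the negations of the literals of one clause. A set is *admissible* if it contains no forbidden set. For $\beta\in(0,1)$, the formula is *β-far* if every admissible set has at most $(1-\beta)\nu$ elements.

Gap-ETH [9, 23] asserts that exponential time is needed to distinguish satisfiable formulas from those in which every assignment falsifies a constant fraction of the clauses. By standard reductions, we may assume that each variable occurs at least once and at most Δ times, where Δ is a constant. There are then at least $\nu/3$ clauses. Any completion of an admissible set $\mathcal U$ falsifies at most $\Delta(\nu-|\mathcal U|)$ of them. Formulas of the second type are therefore β-far for a constant β, and randomized Gap-ETH implies the following statement.

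**(H1)** There are $\beta,\omega>0$ such that satisfiable formulas cannot be distinguished from β-far formulas in time $O(e^{\omega\nu})$.

The sparsification lemma [16] and Dinur's PCP of quasilinear size [8] show that the ordinary randomized Exponential Time Hypothesis (ETH) implies the next statement.

**(H2)** There are $\beta,a_0>0$ such that satisfiable formulas cannot be distinguished from β-far formulas in time $O(\exp(\nu/(\log\nu)^{a_0}))$.

Our last hypothesis is a randomized form of FPT ≠ W[1]. It also follows from ETH [5].

**(H3)** For every $c$ there is a κ such that no algorithm decides in time $O(M^c)$ whether a κ-partite graph with $M$ vertices has a clique of size κ.

## 3. The Lower Bound

### 3.1. A Locally Sparse Graph

Fix $\beta\in(0,1)$ and consider a formula with ν variables. Let $t\ge2$ be a power of two with $t\le(\log\nu)^{O(1)}$. Define
$$\lambda=-\log(1-1/t),\qquad \gamma=\frac{\beta}{15t^3},\qquad d=\lceil1024/\gamma^2\rceil .$$
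Choose an integer $M$ between $e^{(\lambda+\gamma)\nu}$ and $2e^{(\lambda+\gamma)\nu}$. Since $1/t\le\lambda\le\min\{2/t,\log2\}$, we have for large ν
$$e^{\nu/t}\le M\le\min\{e^{\nu},e^{3\nu/t}\}. \tag{3}$$

Draw independent sets of literals $\mathcal U_1,\dots,\mathcal U_M$, including each literal independently with probability $1/t$. For every fixed set $\mathcal A$ of literals,
$$\Pr[\mathcal U_i\subseteq\mathcal A]=e^{-\lambda(2\nu-|\mathcal A|)}. \tag{4}$$
The vertices of the graph $\mathcal G$ are the indices $i$ for which $\mathcal U_i$ is admissible. Distinct vertices $i$ and $j$ are adjacent if $\mathcal U_i\cup\mathcal U_j$ contains no complementary pair.

**Lemma 3.1** *The following statements hold with high probability.*

*(i) If the formula is satisfiable, then $\mathcal G$ has a clique with at least $e^{\gamma\nu}/2$ vertices.*

*(ii) If the formula is β-far, then every nonempty induced subgraph of $\mathcal G$ with at most $\exp(\gamma^2\nu/10)$ vertices has a vertex of degree at most $d$.*

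*Proof.* The sets contained in a fixed satisfying assignment are admissible and pairwise adjacent. By (4), their number is binomial with mean at least $e^{\gamma\nu}$. This proves (i).

For (ii), let $\alpha=2\gamma/\lambda<1$ and $d_0=\lceil4/\gamma\rceil\le5/\gamma$. We proceed in three steps.

*Step 1: With high probability, the union of any $d_0$ of the sets $\mathcal U_i$ has at least $(1-\alpha)\nu$ elements.* Otherwise some set of fewer than $(1-\alpha)\nu$ literals contains $d_0$ of them. By (4), for large ν this has probability at most
$$4^\nu\big(Me^{-\lambda(1+\alpha)\nu}\big)^{d_0}\le4^\nu\big(2e^{-\gamma\nu}\big)^{d_0}\le4^\nu e^{-2\nu}.$$

*Step 2: For every fixed set $\mathcal B$ of at most $(1+\alpha)\nu$ literals,*
$$\Pr[\mathcal U_i\subseteq\mathcal B\text{ and }\mathcal U_i\text{ is admissible}]\le e^{-\gamma\nu}/M. \tag{5}$$
By enlarging $\mathcal B$, we may assume that $|\mathcal B|\ge\nu$. Take a maximal family of disjoint forbidden subsets of $\mathcal B$. Removing them leaves an admissible set, so the family has at least $\beta\nu/3$ members.

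An admissible $\mathcal U_i\subseteq\mathcal B$ avoids all literals outside $\mathcal B$ and contains no member of the family. These conditions involve disjoint sets of literals and are therefore independent. The probability in (5) is thus at most
$$e^{-\lambda(1-\alpha)\nu}(1-t^{-3})^{\beta\nu/3}\le e^{-\lambda\nu+2\gamma\nu-5\gamma\nu}\le 2e^{-2\gamma\nu}/M .$$
This gives (5) for large ν.

*Step 3: A small dense subgraph is unlikely.* Suppose that a set $\mathcal W$ of $k\le\exp(\gamma^2\nu/10)$ vertices induces a subgraph of minimum degree greater than $d$. Select each of its vertices independently with probability $\xi=\gamma/16$. Since $d\xi\ge2d_0$, Chebyshev's inequality shows that a given vertex has fewer than $d_0$ selected neighbors with probability at most $4/(d\xi)\le\xi$.

Add all such vertices to the selection. The expected size of the resulting set is at most $2\xi k$. Hence there is a set $\mathcal T\subseteq\mathcal W$ with $|\mathcal T|\le\gamma k/8$ such that every vertex of $\mathcal W\setminus\mathcal T$ has at least $d_0$ neighbors in $\mathcal T$. There are at least $k/2$ such vertices.

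We bound the probability of this configuration. Fix $k$ and a set $\mathcal T\subseteq[M]$ with $|\mathcal T|\le\gamma k/8$. Condition on the sets indexed by $\mathcal T$, and assume that they have the property in Step 1.

If $i\notin\mathcal T$ is adjacent to $d_0$ specified members of $\mathcal T$, then $\mathcal U_i$ avoids the negations of at least $(1-\alpha)\nu$ specified literals. By (5), the probability that $i$ is a vertex with at least $d_0$ neighbors in $\mathcal T$ is at most
$$k^{d_0}e^{-\gamma\nu}/M\le e^{-\gamma\nu/2}/M.$$
These events are independent for different $i$. At least $k/2$ of them therefore occur with probability at most $e^{-\gamma\nu k/4}$.

By (3), there are at most $2M^{\gamma k/8}\le2e^{\gamma\nu k/8}$ choices of $\mathcal T$. The probability that Step 1 succeeds and (ii) fails is thus at most $\sum_{k\ge1}2e^{-\gamma\nu k/8}$, which tends to zero. □

### 3.2. From the Graph to Unit Vectors

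We next need vectors that are pairwise almost orthogonal, but among which a polynomially large subset contains short sums equal to zero.

**Lemma 3.2** *Let $\gamma,\theta\in(0,1)$ and let ℓ be a positive integer, where $\ell$, $1/\gamma$, and $1/\theta$ are at most $(\log\log M)^{O(1)}$. Let $D$ be a perfect square between $6\theta^{-2}\log M$ and $24\theta^{-2}\log M$, and let*
$$h=\big\lfloor(48/(\gamma\theta^2))^2\big\rfloor+1.$$
*Fix $\mathcal C\subseteq[M]$ with $|\mathcal C|\ge M^\gamma/2$. Draw $b^1,\dots,b^M$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. With high probability:*

*(i) $|(b^i)^Tb^j|\le\theta$ for all $i\ne j$;*

*(ii) $\mathcal C$ contains ℓ disjoint nonempty sets, each of size at most $2h$, over each of which the vectors $b^i$ sum to zero.*

*Proof.* By Hoeffding's inequality, (i) fails with probability at most $M^2e^{-D\theta^2/2}\le1/M$.

For (ii), write $b^i=\varsigma_i\tilde b^i$, where the $\tilde b^i$ are independent and uniform and the $\varsigma_i$ are independent random signs. For large $M$, a set of at least $M^\gamma/4$ indices has at least $(M^\gamma/(4h))^h\ge M^{\gamma h/2}$ subsets of size $h$. The number of possible sums of $h$ of the vectors $\tilde b^i$ is at most
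$$(h+1)^D\le e^{D\sqrt h}\le M^{24\sqrt h/\theta^2}<M^{\gamma h/2}.$$
Two distinct subsets therefore have the same sum. Their difference is a linear relation with coefficients $\pm1$ and at most $2h$ terms.

Removing its support and repeating, we find at least $M^\gamma/(8h)$ such relations with disjoint supports in $\mathcal C$. Each agrees with the signs $\varsigma_i$ with probability at least $4^{-h}$, independently of the others. Since $4^{-h}M^\gamma/(8h\ell)\to\infty$, at least ℓ of them agree with high probability. □

Fix a rational $\delta\in(0,1)$. Let ℓ be the smallest perfect square that is at least $4/\delta$, and let $\theta=1/(\ell d)$. Draw the vectors $b^i$ independently of $\mathcal G$.

Our ambient space is an orthogonal sum of copies of $\mathbb R^D$, which we call *blocks*. There is one block for each pair in $[\ell]\times[M]^{\ell-1}$. For a tuple $a=(a_1,\dots,a_\ell)$, let $a_{-j}$ be the tuple obtained by deleting $a_j$.

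For every ordered tuple $a$ of ℓ distinct, pairwise adjacent vertices of $\mathcal G$, define a vector $x^a$ by
$$x^a=b^{a_j}/\sqrt\ell\quad\text{in block }(j,a_{-j}),\qquad j=1,\dots,\ell,$$
and $x^a=0$ in all other blocks. These are distinct rational unit vectors. Let $\mathcal X$ be the set of all of them. It has at most $M^\ell$ elements, and by (3) it can be constructed in time $\exp(O(\ell\nu/t))$.

**Theorem 3.1** *There is a constant $a_1$, depending only on β and δ, such that the following statements hold with high probability.*

*(i) If the formula is satisfiable, then $|\mathcal X|\ge e^{\gamma\nu}/2$, and some nonempty set of at most $t^{a_1}$ vectors in $\mathcal X$ has sum zero.*

*(ii) If the formula is β-far, then every real vector $z\ne0$ with $\|z\|_0\le\exp(\gamma^2\nu/10)/\ell$ satisfies*
$$\|Xz\|^2>(1-\delta)\frac{\|z\|_1^2}{\|z\|_0}. \tag{6}$$

*Proof.* (i) By Lemma 3.1 and (3), the graph has a clique $\mathcal C$ with at least $e^{\gamma\nu}/2\ge M^\gamma/2$ vertices. This gives the bound on $|\mathcal X|$. By (3), our parameters satisfy the growth condition in Lemma 3.2. Let $\mathcal Z_1,\dots,\mathcal Z_\ell\subseteq\mathcal C$ be the sets it provides.

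Sum $x^a$ over $a\in\mathcal Z_1\times\dots\times\mathcal Z_\ell$. Each block $(j,a_{-j})$ that is used receives $\ell^{-1/2}\sum_{i\in\mathcal Z_j}b^i=0$. The number of terms is at most $(2h)^\ell$, which is bounded by a fixed power of $t$.

(ii) Let $\mathcal S$ be the support of $z$, and let $k=|\mathcal S|$. The tuples in $\mathcal S$ involve at most $\ell k$ vertices. Using Lemma 3.1, repeatedly remove a vertex of degree at most $d$ from the subgraph that they induce, and reverse the order of removal. In the resulting order, every vertex has at most $d$ earlier neighbors.

We say that block $(j,a_{-j})$ *owns* the tuple $a\in\mathcal S$ if $a_j$ is not the latest vertex of $a$ in this order. Each tuple has exactly $\ell-1$ owners. Each block owns at most $d$ tuples, because the missing vertex must be an earlier neighbor of the latest vertex of $a_{-j}$.

Define a vector $y$ whose component in a block with first index $j$ is$$\frac1{\sqrt\ell}\sum_{a\text{ owned by the block}}\operatorname{sgn}(z_a)\,b^{a_j}.$$
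Distinct tuples that use the same block have different $j$th entries. Consider $(x^a)^Ty$ for $a\in\mathcal S$. The terms belonging to $a$ itself contribute $\operatorname{sgn}(z_a)(\ell-1)/\ell$. There are at most $\ell d$ other terms, and each has absolute value at most $\theta/\ell$. Therefore
$$\operatorname{sgn}(z_a)(x^a)^Ty\ge1-\frac1\ell-d\theta=1-\frac2\ell,
\qquad\text{and so}\qquad (Xz)^Ty\ge\Big(1-\frac2\ell\Big)\|z\|_1 .$$

A block that owns $k'$ tuples contributes at most $k'(1+d\theta)/\ell$ to $\|y\|^2$. Summing over the blocks gives
$$\|y\|^2\le k\,\frac{\ell-1}{\ell}\Big(1+\frac1\ell\Big)\le k.$$
The Cauchy-Schwarz inequality now yields $\|Xz\|^2\ge(1-2/\ell)^2\|z\|_1^2/k$. Finally, $(1-2/\ell)^2>1-4/\ell\ge1-\delta$. □

### 3.3. Hardness of Computing Core Sets

From now on, $\zeta>1$ is a rational constant. The accuracy $\epsilon\in(0,1)$ is a rational-valued function of $N$ that is computable in time $O(N)$; it may be constant. For $\psi\in(0,1)$, we consider two tasks.

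- **Task A(ψ):** Return an ε-core set with at most $\psi\tau$ points.
- **Task B(ψ):** Return vectors $u$ and $v$, of arbitrary signs and magnitudes, such that $\|u\|_0+\|v\|_0\le\psi\tau$ and $Pu-Qv$ is a $(1-\epsilon)$-approximate solution.

An algorithm *solves a task on $s$-sparse inputs* if, for all sufficiently large $N$, it succeeds with probability at least $2/3$ on every $s$-sparse input with ratio ζ.

Let $\mathcal X$ be a nonempty set of rational unit vectors. Every positive rational is a sum of four rational squares, so we can fix $g\in\mathbb Q^4$ with $\|g\|^2=2(\zeta-1)$. Define
$$\mathcal P=\{(1,\ g\otimes x,\ 0):x\in\mathcal X\},\qquad \mathcal Q=\{(-1,\ 0,\ g\otimes x):x\in\mathcal X\}. \tag{7}$$
We call $(u,v)$ a *certificate* if $w=Pu-Qv$ is nonzero and its first component satisfies $w_1\ge(1-\epsilon)\|w\|$. The *size* of the certificate is $\|u\|_0+\|v\|_0$.

**Lemma 3.3** *(i) Suppose that $s_0\ge1$ vectors in $\mathcal X$ sum to zero. Then the input (7) is $2s_0$-sparse and has ratio ζ. Every correct answer to Task B(ψ) is a certificate of size at most $\psi\tau$. Every correct answer to Task A(ψ) yields such a certificate, with nonnegative components, in polynomial time.*

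*(ii) Suppose that $\|Xz\|^2>\psi\|z\|_1^2/\|z\|_0$ for all $z\ne0$ with $\|z\|_0\le\tau$. Then no certificate has size at most $\psi\tau$. The same implication holds if $z$ and the certificate are both restricted to be nonnegative.*

*Proof.* (i) The two convex hulls contain $(1,0,0)$ and $(-1,0,0)$, respectively. Hence $\mu^*=2$, and $(\mathbb D)$ has an optimal solution with $2s_0$ nonzero components. All squared distances between the classes equal $4+2\|g\|^2=4\zeta$.

For every $w$, these two points also give $\min_iw^Tp^i-\max_jw^Tq^j\le2w_1$. Thus a $(1-\epsilon)$-approximate solution satisfies $w_1\ge(1-\epsilon)\|w\|$. Solving $(\mathbb D)$ on an ε-core set gives nonnegative $u$ and $v$, supported on that set, with $w_1=2$ and $\|w\|\le2/(1-\epsilon)$.

(ii) Let $(u,v)$ be a certificate of size $k\le\tau$. We have $0<w_1\le\|u\|_1+\|v\|_1$. Interpreting $0/0$ as zero, the hypothesis and the Cauchy-Schwarz inequality give
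$$\begin{aligned}
\|w\|^2-w_1^2&=2(\zeta-1)\big(\|Xu\|^2+\|Xv\|^2\big)\\
&>2(\zeta-1)\,\psi\left(\frac{\|u\|_1^2}{\|u\|_0}+\frac{\|v\|_1^2}{\|v\|_0}\right)\ \ge\ \frac{2(\zeta-1)\,\psi\,w_1^2}{k}.
\end{aligned}$$
By (2), the left-hand side is at most $2(\zeta-1)w_1^2/\tau$. Hence $k>\psi\tau$. □

We can now prove the main result.

**Theorem 3.2** *Assume (H1). For every rational $\delta\in(0,1)$ and every $c\ge1$, there are an integer $s$ and a rational $\eta\in(0,1/2)$ with the following property. For every $\zeta>1$ and every ε with $1/\epsilon=O(N^\eta)$, neither Task A$(1-\delta)$ nor Task B$(1-\delta)$ can be solved on $s$-sparse inputs in time $O(L^c)$.*

*Proof.* Let β and ω be as in (H1). We may take β to be rational. Let $t$ be a constant power of two, to be specified below, and set
$$s=2\lceil t^{a_1}\rceil,\qquad \eta=\frac{\gamma^2}{20\ell}.$$

Suppose that some algorithm solves one of the two tasks. Given a formula, construct $\mathcal X$ as in Section 3.2, and reject if it is empty. Otherwise run the algorithm on (7), stopping it when its time bound expires. If it returns a subset that meets both classes, solve $(\mathbb D)$ on that subset. Accept if and only if the outcome is a certificate of size at most $(1-\delta)\tau$.

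If the formula is satisfiable, Theorem 3.1(i) and Lemma 3.3(i) show that, with high probability, the input is $s$-sparse, has ratio ζ, and has $N\ge e^{\gamma\nu}$. We then accept with probability at least $2/3-o(1)$.

Suppose that the formula is β-far. Since $N\le2e^{\ell\nu}$,
$$\tau\le(\zeta-1)/\epsilon=O\big(\exp(\gamma^2\nu/20)\big).$$
For large ν, Theorem 3.1(ii) therefore covers all $z$ with $\|z\|_0\le\tau$. By Lemma 3.3(ii), we accept with probability $o(1)$.

The procedure takes time $\exp(O(c\ell\nu/t))$, with an absolute constant in the exponent. Choose $t$ so large that this is $O(e^{\omega\nu})$. This choice does not depend on ζ or ε. Two independent runs of the procedure now contradict (H1). □

Together with Proposition 2.1, this identifies τ as the polynomial-time threshold for core sets. For Task B, it shows that the $O(\zeta/\epsilon)$ bound of [6, 13] is optimal up to an absolute constant when $\zeta\ge2$ and $\epsilon\le1/2$.

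The constant in the time bound $O(L^c)$ is arbitrary. Hence the theorem also excludes running times of the form $f(s,\zeta,\epsilon)L^{O(1)}$. Since τ can be made arbitrarily large while $s$ stays fixed, no such algorithm guarantees a core set whose size is bounded by a function of $s$ alone.

### 3.4. Linear Convergence

Theorem 3.2 allows ε to be polynomially small. This lets us exclude bounds that have a mild dependence on $N$.

**Corollary 3.1** *Assume (H1), and let $\alpha<1$. There is no function $f$ for which an algorithm running in time polynomial in $L$ and $1/\epsilon$ returns, on all $s$-sparse inputs, an ε-core set of size at most*
$$f(s,\zeta)\,N^{o(1)}\,\epsilon^{-\alpha}.$$
*The same is true for the number of data points in the expansion of a $(1-\epsilon)$-approximate solution.*

*Proof.* For $1/\epsilon\le N$, the running time is $O(L^c)$ for some $c$. Apply Theorem 3.2 with this $c$, with $\delta=1/2$ and $\zeta=2$, and with $\epsilon=1/\lceil N^\eta\rceil$. Then $\tau=\Theta(N^\eta)$, whereas the asserted size is $N^{\alpha\eta+o(1)}$. For large $N$, this is less than $\tau/2$. □

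Consider any method that starts with $N^{o(1)}$ data points and adds $N^{o(1)}$ points per iteration, where the initialization and each iteration take polynomial time. Corollary 3.1 shows that it cannot have an iteration bound $\rho+\vartheta\log(1/\epsilon)$ with $\rho,\vartheta\le f(s,\zeta)N^{o(1)}$. Thus the dependence on the data in linear convergence theorems such as those of [19, 20] cannot be replaced by a dependence on ζ and the number of support vectors. This remains true for methods that use second-order information or exact subproblem solvers.

### 3.5. Weaker Hypotheses

Under ordinary ETH, the sharp constant survives if the number of support vectors is allowed to grow very slowly.

**Theorem 3.3** *Assume (H2). For every rational $\delta\in(0,1)$ there is a constant $a$ with the following property. For every $\zeta>1$ and every ε with $1/\epsilon=O(\exp\sqrt{\log N})$, neither Task A$(1-\delta)$ nor Task B$(1-\delta)$ can be solved on $(\log\log N)^a$-sparse inputs in polynomial time.*

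*Proof.* Repeat the proof of Theorem 3.2, taking $t$ to be the least power of two exceeding $(\log\nu)^{a_0+1}$. The running time $\exp(O(\nu/t))$ is within the bound in (H2).

In the satisfiable case, $N\ge e^{\gamma\nu}$, so $\log\log N\ge\frac12\log\nu$ for large ν. The sparsity $2t^{a_1}$ is therefore at most $(\log\log N)^a$ for a suitable constant $a$. In the β-far case, $\tau=\exp(O(\sqrt\nu))$, which lies in the range covered by Theorem 3.1(ii). □

The next theorem keeps $s$ constant and gives the order $\zeta/\epsilon$ for core sets under (H3) alone. Its proof uses the random threshold idea of Lin [21] in place of a PCP.

**Theorem 3.4** *Assume (H3). For every $c\ge1$ there are constants $s$, $\psi>0$, and $\eta>0$ with the following property. For every $\zeta>1$ and every ε with $1/\epsilon=O(N^\eta)$, Task A(ψ) cannot be solved on $s$-sparse inputs in time $O(L^c)$.*

*Proof.* Consider a κ-partite graph with $M$ vertices, where $\kappa\ge3$ is a constant. The *type* of an edge is the pair of parts that it joins. There are $\sigma=\binom\kappa2$ types. In this proof, let
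$$d=2(2\kappa+1)(\kappa+1),\qquad \theta=\frac1{4d\sigma},\qquad \gamma=\frac1{2\kappa+2}.$$

Mark each pair consisting of a vertex and an index $i\in[M]$ independently. The marking probability is a power of two between $\frac12M^{-1/(\kappa+1/2)}$ and $M^{-1/(\kappa+1/2)}$. Independently, draw $b^1,\dots,b^M$ as in Lemma 3.2.

We use a block $\mathbb R^\sigma$ for each index and a block $\mathbb R^D$ for each edge. Let $e^1,\dots,e^\sigma$ be the standard basis of $\mathbb R^\sigma$, and let $\mathbf 1$ be their sum. If an edge $E$ has type $j$ and both of its endpoints are marked with $i$, define $x^{E,i}$ to equal $e^j-\mathbf 1/\sigma$ in block $i$, to equal $b^i$ in block $E$, and to vanish elsewhere.

These vectors have squared norm $2-1/\sigma$. Taking Kronecker products with a fixed rational vector of squared norm $1/(2-1/\sigma)$ turns them into a set $\mathcal X$ of at most $M^3$ rational unit vectors.

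*Suppose that there is a clique of size κ.* The expected number of indices marked with all of its vertices is at least $2^{-\kappa}M^{1/(2\kappa+1)}$. With high probability, there are at least $M^\gamma$ such indices, so $|\mathcal X|\ge M^\gamma$. By Lemma 3.2, they include a nonempty set $\mathcal Z$ of size at most $2h$ with $\sum_{i\in\mathcal Z}b^i=0$. The vectors $x^{E,i}$, with $E$ in the clique and $i\in\mathcal Z$, sum to zero. There are at most $2h\sigma$ of them.

*Suppose that there is no such clique.* Call a nonempty set of pairs *dense* if each of its indices occurs more than κ times and each of its vertices occurs more than $d$ times. The expected number of dense sets of $k$ marked pairs is at most
$$M^{k/(\kappa+1)+k/d}\,k^{2k}\,M^{-k/(\kappa+1/2)}=\big(k^2M^{-1/d}\big)^k.$$
With high probability, there is therefore no dense set of at most $M^{1/(4d)}$ marked pairs.

Let $z\ge0$ have $k$ nonzero components, where $1\le k\le\frac12M^{1/(4d)}$. Its support involves at most $2k$ marked pairs. Repeatedly choose an index that occurs at most κ times or a vertex that occurs at most $d$ times, assign its remaining pairs to it, and delete these pairs. In the end, each index has received at most κ pairs and each vertex at most $d$.

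Call a member $(E,i)$ of the support *local* if both of its pairs were assigned to $i$. Each edge belongs to at most $2d$ nonlocal members. The local members with index $i$ span at most κ vertices, and these vertices do not form a clique of size κ. Hence the local members with index $i$ omit some type $j(i)$.

Define $y$ to equal $-e^{j(i)}$ in each index block used by the support. In the block of an edge $E$, let $y$ be the sum of $b^i$ over the nonlocal members $(E,i)$. Let $y$ vanish elsewhere. Then $\|y\|^2\le k+k(1+2d\theta)\le3k$.

For a local member, the index block contributes $1/\sigma$ to $(x^{E,i})^Ty$, and the edge block contributes at least $-2d\theta$. For a nonlocal member, the two contributions are at least $1/\sigma-1$ and $1-2d\theta$. In both cases,
$$(x^{E,i})^Ty\ge\frac1\sigma-2d\theta=\frac1{2\sigma}.$$
By the Cauchy-Schwarz inequality, and after accounting for the normalization,
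$$\|Xz\|^2>\frac{\|z\|_1^2}{24\sigma^2k}.$$

Set $s=4h\sigma$, $\psi=1/(24\sigma^2)$, and $\eta=1/(24d)$. Since $N\le2M^3$, we have $\tau=O(M^{1/(8d)})$. Using the nonnegative case of Lemma 3.3, we can argue as in Theorem 3.2. An algorithm for Task A(ψ) then decides the clique problem in time $M^{O(c)}$, with an exponent independent of κ. For a suitable κ, this contradicts (H3). □

### 3.6. Other Sparse Approximation Problems

Theorem 3.1 does not refer to classification, and it determines the threshold for several related problems.

**Corollary 3.2** *Assume (H1). For every rational $\delta\in(0,1)$ and every $c\ge1$ there is an integer $s$ such that, for every fixed integer $k\ge\delta^{-3}$, none of the following problems can be solved in time $O(L^c)$.*

*(i) Given unit vectors of which at most $s$ have average zero, find at most $k$ of them whose convex hull has squared distance at most $(1-\delta)/k$ from the origin.*

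*(ii) Given points whose minimum enclosing ball has radius one and is determined by at most $s$ of them, find at most $k$ of them whose minimum enclosing ball has squared radius at least $1-(1-\delta)/k$.*

*(iii) Given a matrix $A$ with columns of norm at most one and a vector $y$ that is the average of at most $s$ columns, find $z$ with $\|z\|_0\le k$ and $\|Az-y\|^2\le(1-\delta)^4/k$.*

*Proof.* We use the set $\mathcal X$ of Theorem 3.1, with $t$ chosen as in Theorem 3.2. Answers can be checked in polynomial time. It therefore suffices to show that the promise holds in the satisfiable case and that no valid answer exists in the β-far case.

For (i), this is immediate. For (ii), the squared radius of the minimum enclosing ball of a set of unit vectors is one minus the squared distance of their convex hull from the origin. Hence (ii) follows from (i).

For (iii), let the columns of $A$ be $(\delta,(1-\delta)x)$ for $x\in\mathcal X$, and let $y=(\delta,0)$. The promise follows from Theorem 3.1(i). In the β-far case, let $\phi=(1-\delta)^3/k\le\delta^3$, and let χ be the sum of the components of $z$. By (6),
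$$\|Az-y\|^2\ge\delta^2(1-\chi)^2+\phi\chi^2\ge\frac{\delta^2\phi}{\delta^2+\phi}\ge\frac{\phi}{1+\delta}>\frac{(1-\delta)^4}{k}.\qquad\square$$

With $\delta=0$, all three problems can be solved in polynomial time for every $s$. One computes an exact convex representation of the target, which in (ii) is the center expressed through boundary points, and rounds it greedily as in Algorithm 1. Thus both the rate $1/k$ in Maurey's lemma and its leading constant are optimal for efficient algorithms, even when an exact solution of constant size exists.

## 4. Concluding Remarks

We have shown that the worst-case core set bound for support vector classification is also a computational barrier. Under Gap-ETH, an input can have a constant number of support vectors and still be as hard to sparsify as an input with no small core set at all. Any better guarantee must use additional structure, such as low dimension or a quantitative form of strict complementarity.

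Several questions remain open. Our proof gives a running time exponent of $s^{\Omega(\delta)}$, whereas exhaustive search has an exponent linear in $s$. We do not know whether the sharp constant holds under (H3) alone. It would also be useful to determine the exact leading constant for Task B, and to study the threshold for specific kernels on low-dimensional data.
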